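# Random Features Match Noisy Polynomial Models in Law: Optimal Rates and Sharp Thresholds for Spiked Covariance Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For inputs in dimension $n$ with a covariance spike of size $\theta\asymp n^\beta$, the random feature model is known to have the same limiting errors as a noisy polynomial model. We determine the accuracy of this equivalence. Let $\rho=(1+\theta)/(n+\theta)$. For every $\beta<1$, the mean errors of the two models differ by at most $\rho+n\rho^l$, up to a factor $n^{o(1)}$, where $l-1$ is the polynomial degree. Both terms are attained. For $\beta<1/2$, the laws of the errors merge in total variation, even given the training set. This can fail for every $\beta>1/2$, and we restore it for all $\beta<1$ by letting the noise level depend on the input. The rate also holds for ReLU, for which we obtain equivalence in Kolmogorov distance.

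## 1 Introduction

The random feature model (RFM) of Rahimi & Recht (2007) predicts with $\omega^T\sigma(Fx)$, where $F\in\mathbb R^{k\times n}$ is random and only $\omega$ is fitted. Given a training set $\mathcal D=\{(x_i,y_i)\}_{i\le m}$, its training and generalization errors are

$$\mathcal T_\sigma=\min_\omega\frac1m\sum_{i}\big(y_i-\omega^T\sigma(Fx_i)\big)^2+\lambda\|\omega\|^2,\qquad \mathcal G_\sigma=\mathbb E_{(x,y)}\big(y-\hat\omega^T\sigma(Fx)\big)^2,\tag{1}$$

where $\hat\omega$ is the minimizer. Demir & Doğan (2024) studied these errors for the spiked data

$$x\sim\mathcal N(0,I_n+\theta\gamma\gamma^T),\qquad y=\sigma_*\big(\xi^Tx/\sqrt{1+\theta\alpha^2}\big),\qquad\alpha=\gamma^T\xi.\tag{2}$$

Let $H_d$ be the Hermite polynomials, $z\sim\mathcal N(0,1)$ and $\mu_d=\mathbb E[\sigma(z)H_d(z)]$. Their noisy polynomial model replaces $\sigma$ by

$$\hat\sigma_l=P_l+\mu_l^*z,\qquad P_l=\sum_{d<l}\frac{\mu_d}{d!}H_d,\qquad(\mu_l^*)^2=\mathbb E[\sigma(z)^2-P_l(z)^2],\tag{3}$$

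with fresh noise for each feature and each input. They show that the errors change by $o(1)$ for odd $\sigma$, $\beta<1/2$ and suitable $l$. For $\mathcal G$, they also assume that a perturbed objective has a differentiable limit.

The errors fluctuate on the scale $n^{-1/2}$, so an $o(1)$ bound does not compare their distributions. We therefore ask:

*How accurate is the noisy polynomial model, and when does it reproduce the law of the errors?*

Our contributions are the following.

1. We bound the difference of the mean errors by $\rho+n\rho^l$ for all $\beta<1$ and all alignments. We allow ReLU and Softplus, and assume nothing about a limiting objective.
2. We prove equivalence in total variation for $\beta<1/2$.
3. We give a corrected noisy polynomial model that is equivalent in total variation for all $\beta<1$.
4. We show that the rate is optimal, and that model (3) can fail in law as soon as $\beta>1/2$.

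## 2 Related Work

For isotropic data, equivalence with a noisy linear model was established by Mei & Montanari (2022) and Hu & Lu (2023). The Lindeberg argument of Hu & Lu compares training objectives with error $n^{-1/2}\operatorname{polylog}n$, which is the size of the fluctuations.

The closest extension of Demir & Doğan (2024) is Demir & Doğan (2025), on networks after one gradient step. When the step size is of order one, their polynomial equivalence uses the degree given by $\frac{l-2}{l-1}<\beta<\frac{l-1}{l}$. So the condition $l(1-\beta)>1$ for equal limits is not new. Their theorem has no rate and keeps an extra assumption for $\mathcal G$. The exponents $1-1/l$ also appear for kernel regression in Ba et al. (2023).

Young, Montúfar & Sonthalia (2026) compare resolvent statistics by replacing columns. Their bound contains the fluctuation of a quadratic form, which is typically at least $n^{-1/2}$ here. Fan et al. (2026) prove local laws for random features with bounded covariance. Kim (2026) studies finite-width corrections to the errors at a fixed design. We know of no published comparison of the two models below the fluctuation scale under a diverging spike.

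We borrow several ideas:

- independence of the features given the data (Louart et al., 2018);
- conditioning on the spike coordinate (Dandi et al., 2023);
- the low-rank Hermite expansion of the feature matrix (Moniri et al., 2023);
- decoupling for kernel matrices (Mei et al., 2022);
- the second-order Poincaré inequality (Chatterjee, 2009).

## 3 Preliminaries

**Notations.** We write $Y\prec b$, or $Y=O_\prec(b)$, if $\|Y\|_{L^p}\le n^\epsilon b$ for all fixed $p<\infty$ and $\epsilon>0$ and all large $n$. For vectors and operators this refers to the Hilbert or operator norm, unless we say *entrywise*. The relation is preserved by products, conditional expectations and maxima of polynomially many terms. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We discard such exceptional events when estimating quantities that are trivially $\prec n^C$. We write $\mathcal E$ for either $\mathcal T$ or $\mathcal G$, and $\rho=(1+\theta)/(n+\theta)$.

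**Assumptions.**

- (A.1) $\gamma,\xi$ are deterministic unit vectors, and $\lambda>0$ is fixed.
- (A.2) The samples are independent and follow (2), with $\theta\ge0$, $1+\theta\asymp n^\beta$ and $\beta\in[0,1)$.
- (A.3) $\sigma_*$ is measurable and grows at most polynomially.
- (A.4) $m\asymp k\asymp n$.
- (A.5) The rows of $F$ are independent $\mathcal N(0,I_n/(n+\theta))$ vectors.
- (A.6) $\sigma(t)=\sigma_0(t)+c\max(t,0)$, where $\sigma_0\in C^2$ and $\sigma_0''$ grows at most polynomially. Either $\sigma$ is odd or $\mu_0\ne0$.

**Discussion of Assumptions.** We call $\sigma$ *smooth* if $c=0$. This is automatic for odd $\sigma$. Assumption (A.6) covers tanh, Softplus and ReLU. Demir & Doğan (2024) do not list differentiability as an assumption, but their proof uses three derivatives. We always take $l\ge3$. For odd $\sigma$, $\hat\sigma_3$ is the noisy linear model. We also take $\mu_l^*>0$, since otherwise the two models coincide.

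## 4 Main Results

Section 4.1 compares means, and Section 4.2 compares laws. Section 4.3 treats the noisy linear model, and Section 4.4 treats large spikes.

### 4.1 Universality at the Optimal Rate

**Theorem 1.** *Under (A.1)–(A.6), for both $\mathcal E=\mathcal T$ and $\mathcal E=\mathcal G$:*

*(i) $\mathbb E[\mathcal E_\sigma\mid\mathcal D]-\mathbb E[\mathcal E_{\hat\sigma_l}\mid\mathcal D]\prec\rho+n\rho^l$;*

*(ii) $\mathcal E_\sigma$ and $\mathcal E_{\hat\sigma_l}$ are each within $O_\prec(n^{-1/2})$ of their conditional means.*

*Proof.* See Appendix A. □

**Proof Approach.** We fix the data and replace one feature at a time. A feature affects the errors through two linear forms and two quadratic forms. The quadratic forms fluctuate by at least $n^{-1/2}$, but we show that they are almost uncorrelated with the products of the linear forms. The spike gives the feature kernel large eigenvalues, and we show that the residuals are almost orthogonal to the corresponding directions.

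In particular, $\mathcal E_\sigma-\mathcal E_{\hat\sigma_l}\to0$ in every $L^p$ when $l(1-\beta)>1$.

### 4.2 Noisy Polynomial Models Equivalent in Law

Let $d_{TV}(\cdot,\cdot\mid\mathcal D)$ and $d_K(\cdot,\cdot\mid\mathcal D)$ be the total variation and Kolmogorov distances between conditional laws.

**Theorem 2.** *Assume (A.1)–(A.6) and $\beta<1/2$, and suppose $\sigma_*$ is not a.e. affine.*

*(i) If $\sigma$ is smooth, then $d_{TV}(\mathcal E_\sigma,\mathcal E_{\hat\sigma_l}\mid\mathcal D)\prec n^{\beta-1/2}$. Both laws are within this distance of a normal law whose variance is $n^{-1+o(1)}$ in probability.*

*(ii) In general, $d_K(\mathcal E_\sigma,\mathcal E_{\hat\sigma_l}\mid\mathcal D)\prec n^{(\beta-1/2)/4}$.*

*Proof.* See Appendix A. □

In case (i), no test that sees the training set and the exact value of the error can asymptotically tell the two models apart.

### 4.3 Condition of the Equivalence to the Noisy Linear Model

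**Corollary 3.** *Assume (A.1)–(A.6) with $\sigma$ odd. For every alignment, the errors of the RFM and of the noisy linear model differ by $o(1)$ in probability if $\beta<2/3$. Under the hypotheses of Theorem 2, their laws merge in total variation. So do the laws for two odd activations $\sigma,\tilde\sigma$ satisfying (A.6) and*

$$\big\|\mathbb E_x[\sigma(Fx)\sigma(Fx)^T-\tilde\sigma(Fx)\tilde\sigma(Fx)^T]\big\|\to0\quad\text{in probability.}$$

*Proof.* Take $l=3$ in Theorems 1 and 2. For the last claim, the diagonal entries force $\mathbb E\sigma(z)^2=\mathbb E\tilde\sigma(z)^2$. By Mehler's formula, the off-diagonal entries are $(\mu_1^2-\tilde\mu_1^2+o(1))$ times those of $\operatorname{Cov}(Fx)$. The off-diagonal rows of that matrix have norm bounded below, so $\mu_1=\pm\tilde\mu_1$. Changing the sign of $\tilde\sigma$ does not affect (1). Hence both activations share one noisy linear model. □

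This strengthens the conclusion of Theorem 1 of Demir & Doğan (2024) and removes its cross-covariance hypothesis.

### 4.4 Beyond $\beta=1/2$: Input-Dependent Noise

A large spike makes the variance of a feature depend on the spike coordinate of the input, which is correlated with the label. Constant noise misses this effect. For a row $f$ of $F$, we therefore define the feature

$$\check\sigma_l=P_l(f^Tx)+sz,\qquad s^2=\max\Big\{\tfrac12(\mu_l^*)^2,\ \mathbb E\big[(\sigma^2-P_l^2)(f^Tx)\,\big|\,x,\gamma^Tf\big]\Big\}.\tag{4}$$

**Theorem 4.** *Assume (A.1)–(A.6) with $\sigma$ odd, and suppose $\sigma_*$ is not a.e. a polynomial. For every $\beta<1$ and $l\ge\max\{6,3/(1-\beta)\}$,*

$$d_{TV}(\mathcal E_\sigma,\mathcal E_{\check\sigma_l}\mid\mathcal D)\prec n^{-(1-\beta)/2}.$$

*Proof.* See Appendix A. □

## 5 The Rate and the Thresholds Are Sharp

**Theorem 5.** *Assume (A.1)–(A.5) and $\xi=\gamma$.*

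*(i) Let $\sigma=H_d/\sqrt{d!}$, with $d\ge l$ odd and large enough in terms of $\beta$. Let $c_0>0$ solve $c_0+c_0/(c_0+\lambda)=k/m$. Then*

$$\mathbb E[\mathcal T_{\hat\sigma_l}-\mathcal T_\sigma\mid\mathcal D]=\frac{\lambda c_0d}{(c_0+\lambda)^2}\,\mathbb E[(z^2-1)\sigma_*(z)^2]\,\rho+O_\prec(n^{-1}+\rho^2).$$

*(ii) Let $l$ be odd, $\sigma=H_l$, $\sigma_*(t)=t^l$ and $\beta\le1-1/l$. Then, for some $c>0$,*

$$\mathbb E[\mathcal T_{\hat\sigma_l}-\mathcal T_\sigma\mid\mathcal D]\ge c\,n\rho^l-O_\prec(\rho).$$

*Proof.* See Appendix F. □

For a ReLU target, the Gaussian expectation in (i) equals $1$. So the term $\rho$ is attained for every $\beta\in(0,1)$. If $\beta>1/2$, this shift exceeds the fluctuations in Theorem 1(ii), and $d_K(\mathcal T_\sigma,\mathcal T_{\hat\sigma_l}\mid\mathcal D)\to1$. Hence, for any $l$, Theorem 2 cannot extend past $\beta=1/2$.

By (ii), the term $n\rho^l$ is attained, and the limits can differ at $l(1-\beta)=1$. In particular, the exponent $2/3$ in Corollary 3 is sharp.

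## 6 Conclusion

The noisy polynomial model has two thresholds. It gives the right limit for $\beta<1-1/l$ and the right law for $\beta<1/2$. Input-dependent noise extends the second range to $\beta<1$. Our lower bounds are worst-case over activations and concern the training error. We have not treated spikes of order $n$, centered activations that are not odd, or total variation for ReLU.

## A Proofs of Theorems 1, 2 and 4

The auxiliary Lemmas 15–17 in Appendix G depend only on Section A.1 and are used throughout.

### A.1 Set-up

**Standard tools.** We use the following facts, also conditionally.

- **(T1)** *Gaussian Poincaré inequality in $L^p$.* If $U$ is a locally Lipschitz function of a standard Gaussian vector and $\nabla U\prec b$, then $U-\mathbb EU\prec b$.
- **(T2)** *Burkholder's inequality.* Let $U$ depend on $O(n)$ independent variables. Suppose that for each $j$ it is within $O_\prec(1/n)$ of a quantity not involving the $j$th. Then $U-\mathbb EU\prec n^{-1/2}$.
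- **(T3)** Let $Y_i\prec b$ be polynomially many independent vectors in polynomial dimension. Put $\hat\Sigma=\sum Y_i\otimes Y_i$ and $\Sigma=\mathbb E\hat\Sigma$. Then $\hat\Sigma\preceq2\Sigma+O_\prec(b^2)I$ and $\Sigma\preceq2\hat\Sigma+O_\prec(b^2)I$. To see this, truncate at $n^\epsilon b$ and apply the matrix Bernstein inequality to $(\Sigma+n^{3\epsilon}b^2)^{-1/2}Y_i$.
- **(T4)** If a Gaussian vector $(b_x)$ has correlation kernel $C$, the covariance of $(h_x(b_x))_x$ has norm at most $\|C\|\max_x\operatorname{Var}h_x(b_x)$. This follows from Mehler's formula and Schur's bound $\|C^{\circ d}\|\le\|C\|$ for entrywise powers.

**Coordinates.** Rotate so that $\gamma$ is the first axis and $\xi$ lies in the span of the first two. Move the factor $(n+\theta)^{-1/2}$ from the weights to the inputs. A weight is then $f=(u,f_\perp)\sim\mathcal N(0,I_n)$, and a point is

$$x=(\sqrt\rho\,\kappa,x_\perp),\qquad x_\perp=(\tilde\kappa,\mathbf g)/\sqrt{n+\theta},$$

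with $(\kappa,\tilde\kappa,\mathbf g)$ standard Gaussian. The label depends only on $(\kappa,\tilde\kappa)$. Note that $1/n\le\rho\le n^{-c}$ for some $c>0$.

Put $\delta_x=\|x\|^2-1$, so that $\delta_x\prec\eta:=\rho+n^{-1/2}\le2\sqrt\rho$. To *normalize* a point is to replace $\mathbf g$ by $\sqrt{n-2}\,\mathbf g/\|\mathbf g\|$. A normalized point has

$$\delta_x=\rho(\kappa^2-1)+(\tilde\kappa^2-1)/(n+\theta)\prec\rho.\tag{5}$$

**Test points.** Replace the expectation defining $\mathcal G$ by an average over $n^4$ independent test points. Since $\hat\omega\prec1$, a test residual is $\prec\sqrt n$. So this changes $\mathcal G$ by $O_\prec(1/n)$. Only Appendix E uses the exact $\mathcal G$.

Give training points weight $\nu_x=1$ and test points weight $\nu_x=m/n^4$. Let $\mathcal H=L^2(\nu)$, whose total mass is $2m$. Kernels act on $\mathcal H$ as integral operators. Let $\Pi,\Pi'$ project onto the training and test coordinates, and put $v=y/\sqrt m\in\mathcal H$.

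**Hybrids.** A *feature* is a vector $a(x)=\varphi(x^Tf)+sz_x$ of type $\sigma$, $\hat\sigma_l$ or $\check\sigma_l$, so $\varphi\in\{\sigma,P_l\}$. A *hybrid* consists of $k-O(1)$ independent features of prescribed types. We use three settings.

- **(S1)** Normalized points, types $\sigma$ and $\hat\sigma_l$, and $n\rho^l=O(1)$. Put $r=\rho+n\rho^l$.
- **(S2)** Original points, types $\sigma$ and $\check\sigma_l$, and the hypotheses of Theorem 4. Then $\eta^l=O(n^{-3})$. Put $r=\sqrt{\rho/n}$.
- **(S3)** Original points and a single type, $\sigma$ or $\hat\sigma_l$. For type $\sigma$ the model does not involve $l$, and we enlarge $l$ so that $n\eta^l\le1$.

With the points fixed, $\mathbb E_F$ averages over all features and $\mathbb E_a$ over one feature. In (S2), both also keep the coordinates $u_j$ fixed.

Let $\mathsf A$ be the operator into $\mathcal H$ with columns $a_j/\sqrt m$. Put $A=\Pi\mathsf A$, $\Phi=\Pi'\mathsf A$, $S=\mathsf A\mathsf A^*$, $\Lambda=A^*A+\lambda I$ and $\|\mathsf E\|_\Lambda=\|\mathsf E\Lambda^{-1/2}\|$. Let $R=(AA^*+\lambda)^{-1}$ on the training coordinates, extended by zero. Define

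$$B=\Pi'(I-SR),\qquad M_1=R,\qquad M_2=B^*B,\qquad w_i=M_iv.$$

Then $\mathcal T=\lambda\langle v,w_1\rangle$ and $\mathcal G=\langle v,w_2\rangle$.

**Adding a feature.** For a new feature $a$, put $L_i=\langle a,w_i\rangle$ and $q_i=\langle a,M_ia\rangle/m$. The Sherman–Morrison formula gives

$$R^+=R-\frac{Ra\otimes Ra}{m(1+q_1)},\qquad B^+=B-\frac{Ba\otimes Ra}{m(1+q_1)}.$$

Hence $\mathcal E^+=\mathcal E+\Delta(L,q)/m$, where

$$\Delta_{\mathcal T}=-\frac{\lambda L_1^2}{1+q_1},\qquad\Delta_{\mathcal G}=-\frac{2L_1L_2}{1+q_1}+\frac{q_2L_1^2}{(1+q_1)^2}.\tag{6}$$

It also follows that

$$\langle a,w_1^+\rangle=\frac{L_1}{1+q_1},\qquad\langle a,w_2^+\rangle=\frac{L_2}{1+q_1}-\frac{q_2L_1}{(1+q_1)^2}.\tag{7}$$

We omit the index $i$ when it is immaterial, and use a prime for a second choice of index.

Let $\zeta=(f_\perp,z)$, $\bar a=\mathbb E_\zeta a$, $\tilde a=a-\bar a$ and $a^0=\tilde a|_{u=0}$. Put $\bar L=\langle\bar a,w\rangle$, $L^0=\langle a^0,w\rangle$ and $q^0=\langle a^0,Ma^0\rangle/m$.

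**Hermite coefficients.** For $h$ of polynomial growth, the function $\Omega_h(t,\delta)=\mathbb Eh(t+\sqrt{1+\delta}\,z)$ is smooth and satisfies $\partial_\delta\Omega_h=\frac12\partial_t^2\Omega_h$. Its $t$-derivatives at the origin are the Hermite coefficients of $h$. So, for $\tau=\sigma-P_l$ and $d\le l$,

$$\partial_t^d\Omega_\tau(t,\delta)=O\big((t^2+|\delta|)^{(l-d)/2}\big)\quad\text{near the origin.}\tag{8}$$

Put $\mu_d(x)=\partial_t^d\Omega_\sigma(0,\delta_x)$ and

$$g_d(x)=\mathbb E_f[H_d(u)\sigma(x^Tf)]=(\sqrt\rho\,\kappa)^d\mu_d(x).$$

Define $\hat\mu_d(x)$ and $\hat g_d$ in the same way from $P_l$. They vanish for $d\ge l$. In (S1), Taylor expansion in $\delta_x$ gives

$$\mu_d(x)-\hat\mu_d(x)\prec\rho^{\lceil(l-d)/2\rceil}\ \ (d<l),\qquad g_d-\hat g_d\prec\sqrt{n\rho^l}\ \ (\text{all }d).\tag{9}$$

### A.2 Replacing the features

**Lemma 6.** *In (S1) and (S2), the values of $\mathbb E_a\Delta$ for the two types differ by $O_\prec(r)$. The values of $\mathbb E_a\Delta^2$ differ by $O_\prec(\sqrt n\,r)$.*

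The proof is in Appendix B.

Change the types one at a time, and call the successive errors $\mathcal E_0,\dots,\mathcal E_k$. Two consecutive errors have the form $\mathcal E^-+\Delta/m$ with the same $\mathcal E^-$. Lemma 6 therefore gives

$$\mathbb E_F\mathcal E_j-\mathbb E_F\mathcal E_0\prec r.\tag{10}$$

By Lemma 16, $\Delta\prec1$. So (T2) shows that every hybrid error, also in (S3), is within $O_\prec(n^{-1/2})$ of its mean.

Now suppose $r\le n^{-1/2}$, and put $\bar{\mathcal E}=\mathbb E_F\mathcal E_0$. Then $\mathcal E^--\bar{\mathcal E}\prec n^{-1/2}$. Expand $(\mathcal E^--\bar{\mathcal E}+\Delta/m)^2$, apply Lemma 6 and sum over the steps. This gives

$$\operatorname{Var}_F\mathcal E_k-\operatorname{Var}_F\mathcal E_0\prec r/\sqrt n.\tag{11}$$

Taylor's formula with a third-order remainder similarly gives, uniformly in $\phi\in C^3$,

$$\mathbb E_F\phi\big(\sqrt n\,\mathcal E_k\big)-\mathbb E_F\phi\big(\sqrt n\,\mathcal E_0\big)=O_\prec(\sqrt n\,r)\max_{1\le i\le3}\|\phi^{(i)}\|_\infty.\tag{12}$$

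By Lemma 12, normalizing the points changes the errors in (S1) by $O_\prec(\rho)$. The test sample changes them by $O_\prec(1/n)$. Hence (10)–(12) hold for the actual errors, given $\mathcal D$ in (S1) and given $(\mathcal D,(u_j))$ in (S2).

*Proof of Theorem 1.* Part (ii) is the concentration in (S3). Part (i) is (10) when $n\rho^l\le1$. Otherwise it follows from $\mathcal E\prec1$ (Lemma 15). □

*Proof of Theorems 2 and 4.* In Theorem 2 we have $r\le2\rho$. In both theorems, $\sqrt n\,r$ tends to zero polynomially.

By Lemma 14, the noisy model has conditional variance at least $n^{-1-\epsilon}$ w.o.p. By (11), so does the RFM. For smooth $\sigma$, Lemma 13 places each law within $O_\prec(\sqrt n\,r)$ of the normal law with the same mean and variance. For normal laws,

$$d_{TV}\big(\mathcal N(b_1,s_1^2),\mathcal N(b_2,s_2^2)\big)\le C\big(|b_1-b_2|/s_1+|s_1^2-s_2^2|/s_1^2\big).$$

By (10) and (11), this is $\prec\sqrt n\,r$. That proves Theorem 2(i). Averaging over $(u_j)$ proves Theorem 4.

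For Theorem 2(ii), Lemma 13 still applies to the noisy model. Use (12) for indicators of half-lines smoothed at width $h$. This gives $d_K\prec\sqrt n\,r\,h^{-3}+h$, and we take $h=(\sqrt n\,r)^{1/4}$. □

## B The Effect of One Feature

**Lemma 7.** *In (S1) and (S2), $q^0-\mathbb E_\zeta q^0\prec n^{-1/2}$ and $\operatorname{Cov}_\zeta(L^0L'^0,q^0)\prec\sqrt{\rho/n}$. The moments of $(L_1^0,L_2^0)$ of order at most four are within $O_\prec(\sqrt\rho)$ of those of the centered Gaussian vector with the same covariance.*

*Proof.* By Lemma 15(a), the Jacobian $Da^0$ in $\zeta$ is $\prec1$. So $\nabla L^0\prec1$ and $\nabla q^0\prec n^{-1/2}$, and (T1) gives the first claim.

*Smooth $\varphi$.* Put $Q[h]=\sum_x\nu_xh(x)\varphi''(x_\perp^Tf_\perp)x_\perp x_\perp^T$. Its norm is $O_\prec(1)\|h\|_\infty$. Lemmas 15(d) and 16 give

$$\nabla^2L^0=Q[w]\prec\sqrt\rho,\qquad\nabla^2q^0=\tfrac2m\big((Da^0)^*MDa^0+Q[Ma^0]\big)\prec1/n.$$

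Let $\zeta_t=t\zeta+\sqrt{1-t^2}\,\zeta'$, with $\zeta'$ an independent copy of $\zeta$. We use the Gaussian covariance identity

$$\operatorname{Cov}(U,V)=\int_0^1\mathbb E\langle\nabla U(\zeta),\nabla V(\zeta_t)\rangle\,dt.$$

With $\Gamma_t=\langle\nabla L^0(\zeta),\nabla q^0(\zeta_t)\rangle$, it gives

$$\operatorname{Cov}(L^0L'^0,q^0)=\int_0^1\mathbb E[L'^0\Gamma_t+L^0\Gamma_t']\,dt.$$

The linear forms are centered, and (T1) gives $\Gamma_t-\mathbb E\Gamma_t\prec\sqrt{\rho/n}$. This proves the covariance bound.

Likewise, $\langle\nabla L_i^0(\zeta),\nabla L^0(\zeta_t)\rangle$ fluctuates by $O_\prec(\sqrt\rho)$. So every fixed polynomial $U$ in $(L_1^0,L_2^0)$ satisfies

$$\mathbb E[L^0U]=\sum_i\operatorname{Cov}(L^0,L_i^0)\,\mathbb E\,\partial_iU+O_\prec(\sqrt\rho).$$

This is the recursion for Gaussian moments.

*General $\sigma$.* Keep $w$ and $M$ fixed and vary the function $\varphi$ in the new feature. The argument above applies to every polynomial $\varphi$.

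Each quantity to be bounded is a sum of polynomially many products of expectations $\mathbb E\prod_s\varphi(x_{s\perp}^Tf_\perp)^{j_s}$. The points $x_s$ are distinct, the total degree in $\varphi$ is at most four, and the coefficients are $\prec n^C$. The Gram matrix of these points is $I+O_\prec(\sqrt\rho)$. Expand the Gaussian density in its covariance to a large fixed order $D$. The quantity becomes

$$\mathcal P(\mathbf m(\varphi))+O_\prec(1/n),\qquad\mathbf m(\varphi)=\big(\mathbb E[z^i\varphi(z)^j]\big)_{i\le2D,\,j\le4},$$

where $\mathcal P$ is a random polynomial of degree at most four that does not depend on $\varphi$.

Polynomials are dense in Gaussian $L^8$, so $\mathbf m(\sigma)$ is a limit of vectors $\mathbf m(\varphi)$ with $\varphi$ polynomial. Consider evaluation at these vectors, as functionals on polynomials of degree at most four. Their span is finite-dimensional, hence closed. So there are finitely many fixed polynomials $\varphi_i$ and constants $c_i$ with $\mathcal P(\mathbf m(\sigma))=\sum_ic_i\mathcal P(\mathbf m(\varphi_i))$ for every $\mathcal P$. The bounds therefore pass to $\sigma$. □

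**Lemma 8.** *Put $r_0=\rho$ in (S1) and $r_0=r$ in (S2). Then $\mathbb E_a|L-\bar L-L^0|^2\prec\rho$ and $\mathbb E_a|q-\mathbb E_aq|\prec\sqrt\rho$. Moreover,*

$$\mathbb E_a\Delta(L,q)=\mathbb E_a\Delta(L,\mathbb E_aq)+O_\prec(r_0)+O_\prec(n^{-1/2})\max_i|\mathbb E_aL_i|.$$

*The last term is absent when $\sigma$ is odd.*

*Proof.* Entrywise, $\tilde a-a^0\prec\sqrt\rho$, so (T4) gives the first bound. The second will follow from Lemma 7 and

$$\mathbb E_a\big|(q-\mathbb E_aq)-(q^0-\mathbb E_aq^0)\big|\prec r_0.\tag{13}$$

To prove (13), Lemma 16 lets us replace $q$ by $\tilde q=\langle\tilde a,M\tilde a\rangle/m$. In (S2), smoothness gives $\nabla_\zeta(\tilde q-q^0)\prec\sqrt{\rho/n}$, and (T1) applies.

In (S1), let $a^1$ be the centered version of $\varphi'(x_\perp^Tf_\perp)$. Write $\tilde a-a^0=\sqrt\rho\,u\kappa a^1+a^2$. Then $\mathbb E_a|a^2(x)|\prec\rho$. This also holds with a kink, because a shift by $t$ crosses it with probability $O(|t|)$. Since $\|Ma^0\|_\infty\prec1$,

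$$\mathbb E_a|\tilde q-q^0-2\sqrt\rho\,uY|\prec\rho,\qquad Y=\langle\kappa a^1,Ma^0\rangle/m.$$

Regard $Y$ as a function of the coordinates $\kappa$ of all points and the coordinates $u_j$ of the hybrid. Changing all their signs preserves $M$, $a^0$ and $a^1$, so $Y$ is odd. The derivative of $\mathsf A$ in these variables is $\prec\sqrt\rho$ in Hilbert–Schmidt norm. Lemma 15(c) then gives $\nabla Y\prec\sqrt\rho$. By (T1), $Y\prec\sqrt\rho$, which proves (13).

Now expand $\Delta$ in $q$ about $\mathbb E_aq$. Since $q,q^0\prec1$, the second-order term contributes $O_\prec(r_0)$ by (13). The first-order terms are $O_\prec(1)$ multiples of

$$\mathbb E_a[LL'(q-\mathbb E_aq)]=\operatorname{Cov}(L^0L'^0,q^0)+\mathbb E_aL\,\operatorname{Cov}(L'^0,q^0)+\mathbb E_aL'\,\operatorname{Cov}(L^0,q^0)+O_\prec(r_0).$$

Here we used the independence of $u$ and $\zeta$. Lemma 7 bounds each term. For odd $\sigma$, $L^0$ is odd in $\zeta$ and $q^0$ is even, so $\operatorname{Cov}(L^0,q^0)=0$. □

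*Proof of Lemma 6.* If $\sigma$ is not odd, we are in (S1) with $\mu_0\ne0$. Lemma 10 with $d=0$ and (9) give $\mathbb E_aL\prec\sqrt r$. So in all cases the error in Lemma 8 is $\prec r$. The main term depends only on $\mathbb E_aLL'$ and $\mathbb E_aq$, and Lemma 11 compares these.

By Lemmas 7 and 8, $\mathbb E_a\Delta^2$ changes by $O_\prec(\sqrt\rho)$ if we replace $q$ by $\mathbb E_aq$, and $L$ by $\bar L$ plus an independent Gaussian vector with covariance $\operatorname{Cov}(L^0)$. Use the same $u$ for both types. By (8), their values of $\bar L$ differ by $O_\prec(\sqrt n\,r)$. Moreover,

$$\mathbb E_aLL'=\mathbb E_a\bar L\bar L'+\mathbb E_aL^0L'^0+O_\prec(\sqrt\rho).$$

Since $\sqrt\rho\le\sqrt n\,r$, Lemma 11 shows that their values of $\operatorname{Cov}(L^0)$ and $\mathbb E_aq$ also differ by $O_\prec(\sqrt n\,r)$. □

## C Equivalence of Second Moments

In (S1), let $K$ and $\hat K$ be $\mathbb E_a[a\otimes a]$ for the two types. Put $C_\perp(x,x')=x_\perp^Tx'_\perp$.

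**Lemma 9.** *In (S1), with $D=2l+1$,*

$$K-\hat K=\sum_{d\le D}\frac{g_d\otimes g_d-\hat g_d\otimes\hat g_d}{d!}+\mathsf E,$$

*where the kernel $\mathsf E$ has norm $\prec\rho$ and diagonal entries $\prec\rho$.*

*Proof.* Mehler's formula gives

$$K(x,x')=\sum_{d\ge0}\mu_d(x)\mu_d(x')(x^Tx')^d/d!.$$

The same formula holds for $\hat K$ with $\hat\mu_d$, plus the term $(\mu_l^*)^21_{x=x'}$.

Expand $(x^Tx')^d=(\rho\kappa\kappa'+C_\perp)^d$. The term $\rho^d(\kappa\kappa')^d$ produces $g_d\otimes g_d$. For $d\ge1$, Schur's bound shows that the other terms sum to $C_\perp^{\circ d}+O_\prec(\rho)$, with $C_\perp^{\circ d}\prec1$. There are three ranges of $d$.

- For $1\le d<l$, the contributions of these terms to $K$ and $\hat K$ agree up to $O_\prec(\rho)$, by (9).
- For $l\le d\le D$, Lemma 17 shows that they contribute $\mu_d^21_{x=x'}/d!+O_\prec(\rho)$.
- The terms $d>D$ together have off-diagonal entries $\prec\rho^{l+1}$, so their off-diagonal norm is $\prec n\rho^{l+1}=O(\rho)$. Their diagonal is $\sum_{d>D}\mu_d^2/d!+O_\prec(\rho)$, by smoothness of $\Omega_{\sigma^2}$ and $\Omega_\sigma$.

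The constant diagonal terms sum to $(\mu_l^*)^2$ and cancel the noise. Finally, $(K-\hat K)(x,x)$ and $g_d(x)^2-\hat g_d(x)^2$ are $\prec\rho$. □

If $\hat g_d\not\equiv0$, let $j_d$ be the least $j\ge0$ with $\mu_{d+2j}\ne0$. Then $d+2j_d<l$. Put $\chi_d=n^{-1/2}\rho^{-d/2-j_d}$. By (9),

$$g_d-\hat g_d\prec\rho/\chi_d.\tag{14}$$

**Lemma 10.** *In (S1), if $\hat g_d\not\equiv0$, then $\langle\hat g_d,w\rangle\prec\chi_d+\sqrt r$.*

*Proof.* We have $\hat\mu_d(x)=\sum_{j:\,d+2j<l}\mu_{d+2j}(\delta_x/2)^j/j!$. By (5), entrywise and with a constant $c_d\ne0$,

$$\hat g_d=c_d\,\rho^{d/2+j_d}\Big[\kappa^d\Big(\kappa^2-1+\frac{\tilde\kappa^2-1}{1+\theta}\Big)^{j_d}+O_\prec(\rho)\Big].$$

At $\tilde\kappa=1$, the polynomials in brackets vanish to different orders at $\kappa=0$. So they are linearly independent, uniformly over $1/(1+\theta)\in[0,1]$ by compactness. Their empirical Gram matrix is therefore uniformly invertible w.o.p. This gives dual vectors $h_d\prec\chi_d$ with $\langle h_d,\hat g_{d'}\rangle=1_{d=d'}$.

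Insert (17) into the first factor of $\langle h_d,Sw\rangle=\langle\mathsf A^*h_d,\mathsf A^*w\rangle$. Since $Sw$ and $\mathsf A^*w$ are $\prec1$,

$$\frac1m\sum_jH_d(u_j)\langle a_j,w\rangle\prec\chi_d.\tag{15}$$

By polarizing (6) and using Lemma 16, deleting a feature changes $\langle\hat g_d,w_i\rangle$ by $O_\prec(1/n)$. By (T2), this quantity is within $O_\prec(n^{-1/2})$ of $b_i=\mathbb E_F\langle\hat g_d,w_i\rangle$.

Let $L,q$ be the forms of $a_j$ relative to the hybrid without $a_j$. By (9), for either type,

$$\mathbb E_{a_j}[H_d(u_j)L_i]=b_i+O_\prec(\sqrt r).$$

Now insert (7) into (15), apply $\mathbb E_F$, and replace $q$ by $\mathbb E_{a_j}q$ using Lemma 8. With $\vartheta=\frac1m\sum_j\mathbb E_F(1+\mathbb E_{a_j}q_1)^{-1}$, we obtain

$$\vartheta b_1\prec\chi_d+\sqrt r,\qquad\vartheta b_2+O_\prec(1)\,b_1\prec\chi_d+\sqrt r.$$

Since $q_1\le\|\Pi a_j\|^2/(\lambda m)$, we have $\vartheta\ge c>0$ w.o.p. The claim follows. □

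**Lemma 11.** *In (S1) and (S2), the values of $\mathbb E_aLL'$ and of $\mathbb E_aq$ for the two types differ by $O_\prec(r)$.*

*Proof.* The operators $M_1$ and $M_2-\Pi'$ have rank at most $2m$. So if a kernel $\mathsf E$ has norm and diagonal entries $\prec b$, then

$$\operatorname{tr}(M\mathsf E)/m\prec b.\tag{16}$$

*Setting (S1).* Use Lemma 9. By Lemma 16 and (9), $M^{1/2}g_d$ and $M^{1/2}\hat g_d$ are $\prec1$. With (16), the values of $\mathbb E_aq$ differ by $O_\prec(\rho)$.

For $\mathbb E_aLL'$, put $h=g_d-\hat g_d$, so that

$$g_d\otimes g_d-\hat g_d\otimes\hat g_d=h\otimes h+h\otimes\hat g_d+\hat g_d\otimes h.$$

The first term contributes $O_\prec(n\rho^l)$. The others vanish if $\hat g_d\equiv0$. Otherwise Lemma 10, (9) and (14) bound their contribution by $\|h\|\,O_\prec(\chi_d+\sqrt r)\prec r$.

*Setting (S2).* By (8), the two vectors $\bar a$ differ by $O_\prec(\sqrt n\,\eta^{l/2})=O_\prec(1/n)$. Mehler's formula expands their covariance kernels in powers $C_\perp^{\circ d}$, with multipliers $\partial_t^d\Omega_\varphi(\sqrt\rho\kappa u,\|x_\perp\|^2-1)$.

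For $d=1,2$, the multipliers differ by $O_\prec(\eta^{(l-2)/2})=O_\prec(1/n)$. The off-diagonal part for $d=3$ is $\prec1/n$ by Lemma 17. The terms $d\ge4$ together have off-diagonal entries $\prec n^{-2}$. The floor in (4) is inactive w.o.p., so the full diagonals agree up to $O_\prec(\eta^{l/2})$.

Thus the difference of the covariance kernels has norm and diagonal entries $\prec1/n$. We conclude with (16) and Lemma 16. □

## D Normalizing the Inputs

**Lemma 12.** *For each of the models $\sigma$ and $\hat\sigma_l$, normalizing all points changes $\mathcal E$ by $O_\prec(\rho)$.*

*Proof.* Let $x$, $\mathsf A$ and $\Lambda$ refer to the normalized points. The original point is obtained by multiplying the last block of $x$ by $1+\varsigma_x$. The $\varsigma_x$ are independent of each other and of the normalized model. They satisfy $\varsigma_x\prec n^{-1/2}$ and $\mathbb E\varsigma_x=O(1/n)$.

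Let $b=x^Tf$, and let $b^\circ$ be the contribution of the last block, so $b-b^\circ\prec\sqrt\rho$. Put $b_t=b+t\varsigma_xb^\circ$, and let $\varphi_0$ be the smooth part of $\varphi$. Then

$$\varphi(b_1)=\varphi(b)+\varsigma_x\varphi'(b)b^\circ+\varsigma_x^2\int_0^1(1-t)\varphi_0''(b_t)(b^\circ)^2\,dt+\text{kink term}.$$

The kink term is $\prec\sqrt{\rho/n}$, and it vanishes unless $|b|\le2|\varsigma_x||b-b^\circ|$. By a binomial bound, this happens for $O_\prec(\sqrt{n\rho})$ features at each point. So its contribution to $\mathsf A$ has squared Hilbert–Schmidt norm $\prec\sqrt{n\rho}\,\rho/n\le\rho^2$.

Write $[h]$ for the operator with entries $h(b_t)/\sqrt m$. If $\mathbb Eh(z)=0$, then $\mathbb E_fh(b_t)\prec\sqrt\rho$. So (T3), (T4) and Lemma 15(a) give $[h]\prec\sqrt{n\rho}$.

Let $\psi(b)$ be $b\varphi'(b)$ or $b^2\varphi_0''(b)$. By (A.6), $\psi-c\varphi$ is centered for some constant $c$. In the odd case we take $c=0$. Also $[\varphi]-\mathsf A\prec1$, so $\|[\varphi]\|_\Lambda\prec1$. Hence $\|[\psi]\|_\Lambda\prec\sqrt{n\rho}$. Replacing $b^\circ$ by $b_t$ in the two derivative terms changes their entries by $O_\prec(\sqrt\rho)$, which also costs $O_\prec(\sqrt{n\rho})$ in norm.

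The original feature operator is therefore $\mathsf A+\operatorname{diag}(\varsigma)\Psi+\mathsf E$. Here $\Psi$ is independent of $\varsigma$, $\|\Psi\|_\Lambda\prec\sqrt{n\rho}$ and $\|\mathsf E\|_\Lambda\prec\rho$. By Lemma 15(b,c), $\mathcal E$ changes by $O_\prec(\rho)$ plus terms

$$\sum_x\nu_x\varsigma_xw(x)h(x),\qquad h=\Psi\mathsf A^*w'\prec\sqrt{n\rho}.$$

Given the normalized model, the summands are independent. The mean of the sum is $\prec\sqrt{\rho/n}\le\rho$. Its fluctuation is $O_\prec(n^{-1/2})\|w\|_\infty\|h\|\prec\rho$. □

## E Gaussian Fluctuations

**Lemma 13.** *Consider a model with smooth $\varphi$ in Theorem 2, given $\mathcal D$, or in Theorem 4, given $(\mathcal D,(u_j))$. Let $V$ be the conditional variance of $\mathcal E$. Its total variation distance from the normal law with the same mean and variance is $O_\prec(r/\sqrt n)/V$.*

*Proof.* Chatterjee (2009, Theorem 2.2) bounds this distance, for a $C^2$ function of a standard Gaussian vector, by

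$$2\sqrt5\,(\mathbb E\|\nabla\mathcal E\|^4)^{1/4}(\mathbb E\|\nabla^2\mathcal E\|^4)^{1/4}/V.$$

By Jensen's inequality, it suffices to bound the derivatives for the sampled $\mathcal G$.

*Gradient.* The gradient in one feature is $\nabla\Delta/m$. We have $\nabla_\zeta L\prec1$ and $\nabla q\prec1$. When $u$ is a variable, Lemma 16 gives $\partial_u\bar L\prec1$, and (T1) gives $\langle\partial_u\tilde a,w\rangle\prec\sqrt\rho$. Summing over the features gives $\nabla\mathcal E\prec n^{-1/2}$.

*Hessian.* Uniformly over unit directions, $\dot{\mathsf A}\prec\sqrt\rho$. By Lemma 15(c), the second derivative is $O_\prec(\rho)$ plus terms

$$|\langle w,\ddot{\mathsf A}\mathsf A^*w'\rangle|\le O_\prec(n^{-1/2})\|w\|_\infty\|\mathsf A^*w'\|_\infty\sum_{j,x}\nu_x(x^T\dot f_j)^2\prec\frac{\sqrt\rho}{n}\,n\rho.$$

So $\nabla^2\mathcal E\prec\rho$. When the $u_j$ are fixed, only $x_\perp$ enters, and the same calculation gives $\nabla^2\mathcal E\prec1/n$. □

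**Lemma 14.** *For the noisy models in Lemma 13, $V\ge n^{-1-\epsilon}$ w.o.p. for every $\epsilon>0$.*

*Proof.* Split the training noise so that $A$ contains an independent summand $\mu Z/\sqrt m$, with $Z$ standard Gaussian and $\mu=\mu_l^*/\sqrt2$. It suffices to bound the variance in $Z$, so we condition on everything else. Write $X\lesssim Y$ if $X\le n^\epsilon Y$ w.o.p. for every $\epsilon$.

Restrict $v$ to the training set, and put $\omega=\hat\omega$ and $e=v-A\omega$. Then $A^Te=\lambda\omega$. Also

$$\mathcal G=\text{const}+(\omega-\omega_*)^T\Sigma(\omega-\omega_*),$$

where $\Sigma\succeq\mu^2I$ and $\omega_*$ do not depend on $Z$.

*Step 1: low-rank part.* By (17), $A=A_0+N$ with $N\prec1$. The rows of $A_0$ lie in the span of the $p_d$, and its columns lie in a space $W_0$ of bounded dimension.

In Theorem 2 we may take $W_0=\operatorname{span}(1,\kappa)$, because each $\hat g_d$ is entrywise within $O_\prec(n^{-1/2})$ of this space. In Theorem 4 we take the polynomials of degree less than $l$ in $\kappa$, $\tilde\kappa$ and $(\|\mathbf g\|^2-n)/\sqrt{2n}$. The last variable is independent of the first two, and its moments converge to the Gaussian ones.

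In both cases, the hypothesis on $\sigma_*$ and concentration of the empirical Gram matrix give $\operatorname{dist}(v,W_0)\ge c$ w.o.p. Hence $\|e\|+\|\omega\|\gtrsim1$.

*Step 2: $e$ and $\omega$ avoid fixed subspaces.* Let $W=W_0+\mathbb Rv$ and $U=\operatorname{span}(\omega_*,p_0,\dots,p_{l-1})$. Let $Q_W,Q_U$ project onto their orthogonal complements. Then $Q_WA\prec1$ and $AQ_U\prec1$.

The space $\mathbb Rv+AU$ has bounded dimension and is independent of $ZQ_U$. So the smallest singular value of $Q_UA^T$ on it is at least $c$ w.o.p. Indeed, by the Gaussian small-ball bound, the image of each orthonormal basis vector is at distance at least $c$ from the span of the other images. Apply this to $e+AQ_U\omega$, which lies in that space:

$$c\|e+AQ_U\omega\|\le\|\lambda Q_U\omega+Q_UA^TAQ_U\omega\|.$$

Thus $\|e\|\lesssim\|Q_U\omega\|$.

In the same way, $Q_WA$ is bounded below on $A^TW$, which contains $\lambda\omega-A^TQ_We$. Since $Q_WA\omega=-Q_We$, we get $\|\omega\|\lesssim\|Q_We\|$. With Step 1,

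$$\|Q_U\omega\|\gtrsim1,\qquad\|Q_We\|\gtrsim1.$$

*Step 3: the gradient is not small.* First, $\nabla_A\mathcal T=-2e\omega^T$ has norm $\gtrsim1$. Next, $\nabla_A\mathcal G=-2Y$, where

$$Y=e\pi^T-A\pi\omega^T,\qquad\pi=\Lambda^{-1}\Sigma(\omega_*-\omega).$$

With $t=e^TA\pi/\|e\|^2$,

$$Y^Te=\|e\|^2(\pi-t\omega),\qquad Y=e(\pi-t\omega)^T+(te-A\pi)\omega^T.$$

So $\|\pi-t\omega\|+\|te-A\pi\|\lesssim\|Y\|$. The identity

$$Q_W(te-A\pi)=2tQ_We-Q_WA(\pi-t\omega)$$

then gives $|t|\lesssim\|Y\|$. Hence $\|\Lambda^{1/2}\pi\|\lesssim\|Y\|$. By (T3), $\Lambda\preceq O_\prec(1)\Sigma$, so

$$1\lesssim\mu\|Q_U\omega\|\le\|\Sigma^{-1/2}\Lambda\pi\|\lesssim\|Y\|.$$

Thus $\|\nabla_Z\mathcal E\|^2\gtrsim1/n$ for both errors.

*Step 4: from gradient to variance.* By Lemma 15(c), $\nabla_Z\mathcal E\prec n^{-1/2}$ and $\nabla_Z^2\mathcal E\prec1/n$. A perturbation $\dot A$ with $\dot A\omega=0$ and $\dot A^Te=0$ leaves $\omega$ and $e$ unchanged. So the Hessian vanishes as a quadratic form on a subspace of codimension at most $m+k$. Its rank is then at most $2(m+k)$, and $\|\nabla_Z^2\mathcal E\|_{HS}^2\prec1/n$.

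Cauchy–Schwarz in the Hermite expansion of $\mathcal E$ gives

$$\big(\mathbb E_Z\|\nabla\mathcal E\|^2\big)^2\le\operatorname{Var}_Z(\mathcal E)\ \mathbb E_Z\big[\|\nabla\mathcal E\|^2+\|\nabla^2\mathcal E\|_{HS}^2\big].$$

The lemma follows. □

## F Proof of Theorem 5

**(i)** We use only the original training points. The noisy model has independent standard Gaussian features. For the RFM, write $a=(a_i)_{i\le m}$ for one feature and $K=\mathbb E_aaa^T$.

By (8), $\bar a\prec\sqrt n\,\eta^{d/2}$, which is negligible for large $d$. So $a^Th\prec1$ for unit vectors $h$ independent of the feature. Given up to three other preactivations, $x_i^Tf$ has mean $O_\prec(\eta)$ and variance $1+O_\prec(\eta)$. By (8), any moment of $a$ of order at most four in which some index appears exactly once is also negligible. In particular, $K$ is diagonal up to a negligible error, and $K_{ii}=1+d\,\delta_{x_i}+O_\prec(\eta^2)$.

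For $i\ne j$, Mehler's formula gives $\operatorname{Cov}(a_i^2,a_j^2)\prec\eta^2$, because $\sigma^2$ is even. Also $\mathbb Ea_i^2a_j^2=1+O_\prec(\eta)$. Up to negligible terms,

$$\operatorname{Cov}(a^TYa,q_1)=\frac1m\sum_{i,j}Y_{ii}R_{jj}\operatorname{Cov}(a_i^2,a_j^2)+\frac2m\sum_{i\ne j}Y_{ij}R_{ij}\,\mathbb Ea_i^2a_j^2.$$

If $Y$ has bounded trace norm, this is $\prec\eta^2+1/m+\eta/\sqrt m\prec\eta^2$. Take $Y=R/m$ and $Y=Rhh'^T$, for unit vectors $h,h'$ depending only on $\mathcal D$. Expanding in $q_1$ gives

$$\mathbb E_a\frac{h^TRa\,a^Th'}{1+q_1}=\frac{h^TRKh'}{1+\operatorname{tr}(RK)/m}+O_\prec(\eta^2).$$

Deleting a feature changes the numerator and denominator on the right by $O_\prec(1/n)$. By (T2), each fluctuates by $O_\prec(n^{-1/2})$. Now take expectations in $h^Th'=h^TR(S+\lambda)h'$ and use Sherman–Morrison. We obtain

$$h^Th'=h^T(\mathbb E_FR)(cK+\lambda)h'+O_\prec(\eta^2),\qquad c=\frac{k/m}{1+\mathbb E_F\operatorname{tr}(RK)/m}.$$

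Replacing $h'$ by $(cK+\lambda)^{-1}h'$ gives

$$h^T(\mathbb E_FR)h'=h^T(cK+\lambda)^{-1}h'+O_\prec(\eta^2).$$

Take coordinate vectors, and use $\frac1m\sum_i\delta_{x_i}\prec\eta^2$. This gives $c+c/(c+\lambda)=k/m+O_\prec(\eta^2)$, so $c=c_0+O_\prec(\eta^2)$. Taking $h=h'=v$ gives

$$\mathbb E_F\mathcal T_\sigma=\frac{\lambda\|v\|^2}{c_0+\lambda}-\frac{\lambda c_0d}{(c_0+\lambda)^2}\cdot\frac1m\sum_iy_i^2\delta_{x_i}+O_\prec(\eta^2).$$

The average equals $\rho\,\mathbb E[(z^2-1)\sigma_*(z)^2]+O_\prec(\eta^2)$. The same calculation with $K=I$ shows that the noisy model has only the first term. Since $\eta^2\le2(n^{-1}+\rho^2)$, this proves (i).

**(ii)** Work in (S1). Here $P_l=0$ and $g_l=l!\sqrt m\,\rho^{l/2}v$. Lemma 9 gives

$$K-\hat K\succeq g_l\otimes g_l/l!-O_\prec(\rho)I.$$

By the proof of Lemma 11, the two values of $\mathbb E_aq_1$ differ by $O_\prec(\rho)$. The noisy one is at most $l!/\lambda$. By Lemma 8, replacing a feature by a noisy one therefore raises $\mathbb E_a\Delta_{\mathcal T}$ by at least

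$$c\,n\rho^l\langle v,Rv\rangle^2-O_\prec(\rho).$$

Each $g_d$ is $\rho^{l/2}$ times a polynomial in $(\kappa,\tilde\kappa)$ with bounded coefficients. So Lemma 9 gives $\|\mathbb E_FS\|\le C$ w.o.p. for every hybrid. By Jensen's inequality, $\mathbb E_F\langle v,Rv\rangle\ge\|\Pi v\|^2/(\lambda+C)\ge c$ w.o.p. Sum over the $k$ replacements and apply Lemma 12. □

## G Auxiliary Results for the Proofs

**Lemma 15.** *For any hybrid, at original or normalized points:*

*(a) $C_\perp\prec1$, its off-diagonal entries are $\prec n^{-1/2}$, and the kernel $x^Tx'$ has norm $\prec n\rho$.*

*(b) $\|\mathsf A\|_\Lambda$, $M$, $M^{1/2}\mathsf A$, $\Lambda^{1/2}\mathsf A^*M$, $SM$ and $\mathcal E$ are $\prec1$.*

*(c) On $\|\mathsf E\|_\Lambda\le1/4$, the first two derivatives of $\mathsf E\mapsto M(\mathsf A+\mathsf E)$ with respect to this norm are $\prec1$. The derivative of $\mathcal E$ at $0$ is a linear combination of terms $\langle w,\mathsf E\mathsf A^*w'\rangle$.*

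*(d) $\|w\|_\infty\prec\sqrt\rho$.*

*Proof.* (a) Apply (T3) to the vectors $\sqrt{\nu_x}\,x_\perp$ and $\sqrt{\nu_x}\,x$. The entrywise bound follows from Gaussian and spherical moments.

(b) Given $F$, the rows $\mathbf a(x)=(a_j(x))_j$ are i.i.d. and have norm $\prec\sqrt n$. The matrices $A^*A$ and $\Phi^*\Phi$ have the same conditional mean. So (T3) gives $\Phi^*\Phi\preceq4A^*A+O_\prec(1)I$, and $\|\mathsf A\|_\Lambda\prec1$. With $J=\mathsf A\Lambda^{-1}\mathsf A^*$, the other bounds follow from $A^*RA\preceq I$ and

$$\lambda R=\Pi(I-J)\Pi,\quad B=\Pi'(I-J\Pi),\quad\mathsf A^*R=\Lambda^{-1}A^*,\quad B\mathsf A=\lambda\Phi\Lambda^{-1}.$$

(c) Put $Y=(\mathsf A+\mathsf E)\Lambda^{-1/2}$. The perturbed $J$ equals $Y(Y^*\Pi Y+\lambda\Lambda^{-1})^{-1}Y^*$. The inverted matrix is within $9/16$ of $I$, which gives the derivative bounds. The last claim follows from $\dot R=-R\dot SR$ and $\dot B=-B\dot SR$.

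(d) Fix a point $x$, and use the subscript $-$ for the model without it. Let $\pi$ be independent of $x$ and its noise, with $\Lambda_-^{1/2}\pi\prec1$. We claim that $\mathbf a(x)^T\pi\prec\sqrt{n\rho}$.

The weight matrix has norm $\prec\sqrt n$. So the gradient of $\mathbf a(x)^T\pi$ in the Gaussian variables generating the row is $\prec\sqrt{n\rho}$, and (T1) bounds the fluctuation. For the mean, $\mathbb E_x\mathbf a$ is within $O_\prec(1)$ of the average of the other training rows. The inner product of that average with $\pi$ is $O(\|A_-\pi\|)\prec1$. This proves the claim.

At a test point, $w_1=0$ and $\sqrt m\,w_2(x)=y-\mathbf a^T\hat\omega$, so the claim applies directly.

At a training point, put $e_x=y-\mathbf a^T\hat\omega=\lambda\sqrt m\,w_1(x)$. Sherman–Morrison gives

$$|e_x|\le|y-\mathbf a^T\hat\omega_-|\prec\sqrt{n\rho},\qquad\hat\omega=\hat\omega_-+\Lambda_-^{-1}\mathbf a\,e_x/m.$$

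Finally, $\sqrt m\,w_2(x)=-\mathbf a^T\Lambda^{-1}\Phi^*(\Pi'v-\Phi\hat\omega)$, so

$$\sqrt m\,|w_2(x)|\le|\mathbf a^T\Lambda_-^{-1}\Phi^*(\Pi'v-\Phi\hat\omega_-)|+|e_x|\,\|\Phi\Lambda_-^{-1}\mathbf a\|^2/m\prec\sqrt{n\rho}.\qquad\square$$

**Lemma 16.** *In (S1)–(S3), with $p_d=(H_d(u_j))_j$,*

$$\mathsf A=\frac1{\sqrt m}\sum_{d<l}\frac{\hat g_dp_d^T}{d!}+\mathsf N,\qquad\mathsf N\prec1.\tag{17}$$

*Moreover, $M^{1/2}\hat g_d\prec1$ and $\|\mathsf A^*w\|_\infty\prec n^{-1/2}$. For a new feature, $q=\langle\tilde a,M\tilde a\rangle/m+O_\prec(1/n)$. The quantities $L$, $\bar L$, $\partial_u\bar L$, $q$, $\langle a,M\hat g_d\rangle$ and $\|Ma^0\|_\infty$ are all $\prec1$.*

*Proof.* We have $\bar a=\sum_{d<l}\hat g_dH_d(u)/d!+\bar\tau$. Here $\bar\tau=0$ for the noisy types, and $\bar\tau=\Omega_\tau(\sqrt\rho\kappa u,\|x_\perp\|^2-1)$ for type $\sigma$. By (8), $\bar\tau$ and $\partial_u\bar\tau$ are $\prec1$ in $\mathcal H$.

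By (T1) and Lemma 15(a), $\langle\tilde a,h\rangle\prec1$ whenever $h\prec1$ is independent of $\zeta$. By the Poincaré inequality, $\mathbb E_\zeta[\tilde a\otimes\tilde a]\prec1$ as well. Now (T3) gives (17).

W.o.p. the $p_d$ have dual vectors of norm $O(n^{-1/2})$. Applying (17) to these gives $\hat g_d=(\mathsf A-\mathsf N)\pi$ with $\pi\prec1$. So $M^{1/2}\hat g_d\prec1$ by Lemma 15(b). Consequently $M^{1/2}\bar a$ and $M^{1/2}\partial_u\bar a$ are $\prec1$. The bounds on the linear and quadratic forms follow, and (7) gives the bound on $\mathsf A^*w$.

At a training point, $(Ma^0)(x)$ is a linear form in $a^0$ of norm $\prec1$. At a test point, $(M_1a^0)(x)=0$ and

$$(M_2a^0)(x)=a^0(x)-\mathbf a(x)^T\Lambda^{-1}A^*a^0/\sqrt m.$$

The last term is again such a form. Hence $\|Ma^0\|_\infty\prec1$. □

**Lemma 17.** *For fixed $d\ge3$, the off-diagonal part of $C_\perp^{\circ d}$ has norm $\prec1/n$.*

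*Proof.* For $d\ge4$, use the Hilbert–Schmidt norm.

Let $d=3$, and let $Q$ be the second-moment operator of $x_\perp^{\otimes3}$. By Wick's formula, $\mathbb E\langle\Theta,\mathbf g^{\otimes j}\rangle^2\le Cn$ for unit tensors $\Theta$ and $j\le3$. By homogeneity, the same holds after normalization. Hence $\|Q\|\le Cn^{-2}$.

The off-diagonal part is four times the average, over subsets $I$ of the points, of the block indexed by $I\times I^c$. Fix $I$ and condition on the points in $I^c$. The rows of the block are independent and have squared norm $\prec n^{-2}$. By (T3), the squared norm of the block is at most

$$4m\Big\|\sum_{x'\notin I}\nu_{x'}Y_{x'}\otimes Y_{x'}\Big\|+O_\prec(n^{-2}),\qquad Y_{x'}=Q^{1/2}(x'_\perp)^{\otimes3}.$$

Here $\|Y_{x'}\|^2=\mathbb E_x(x_\perp^Tx'_\perp)^6\prec n^{-3}$. A second application of (T3) bounds the norm of the sum by $4m\|Q\|^2+O_\prec(n^{-3})\prec n^{-3}$. So each block has norm $\prec1/n$. □
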